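# Qualitative and Hölder Stability of Convex Programs with Quasi-Concave Probabilistic Constraints

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C15, 90C31, 52A40.

*Keywords.* stochastic programming, probabilistic constraints, quasi-concave measures, Hölder stability, strong convexity.

**Abstract**

We study convex programs with a probabilistic constraint under arbitrary perturbations of the underlying measure. For r-concave measures, Henrion proved that a Slater point and a nonempty bounded solution set imply upper semicontinuity of the solutions and a Lipschitz estimate for the optimal value. We extend this theorem to all quasi-concave measures and show that it fails for every other measure. Under a first-order condition on the measure, which all normal and Student distributions satisfy, the optimal events of an active constraint are moreover stable on bounded sets with the sharp Hölder exponent 1/2. We also prove that a quasi-concave measure's distribution function which is constant on no segment near a point has a strongly convex negative power near that point. Consequently, in the known Hölder estimates for programs with random right-hand side, strong convexity can be replaced by strict convexity.

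## 1 Introduction

A decision $x$ taken before a random vector $\xi$ is observed is often required to satisfy a relation $\xi\in H(x)$ with a prescribed probability $p\in(0,1)$. If $\mu$ denotes the law of $\xi$, this leads to the problem

$$(P)\qquad \min\{g(x)\mid x\in X,\ \mu(H(x))\ge p\}.$$

Write $\mathcal P(\mathbb R^s)$ for the Borel probability measures on $\mathbb R^s$. Unless stated otherwise, we assume:

$$g:\mathbb R^m\to\mathbb R\ \text{ is a convex function,}\tag{1}$$
$$X\ \text{ is a closed convex subset of }\mathbb R^m,\tag{2}$$
$$\text{the graph of }H:\mathbb R^m\rightrightarrows\mathbb R^s\text{ is closed and convex,}\tag{3}$$
$$\mu\in\mathcal P(\mathbb R^s)\ \text{ is quasi-concave.}\tag{4}$$

In practice $\mu$ is replaced by an estimate $\nu$, which may be discrete. The perturbed problem is then nonconvex, and one has to know how far its solutions can move.

Building on Römisch and Schultz [14], Henrion [7, Th. 3.1] treated measures that are $r$-concave for some finite $r<0$. He assumed a Slater point and a nonempty bounded solution set. He obtained solvability of nearby problems, upper semicontinuity of their solution sets, and a Lipschitz estimate for the optimal value.

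Finer results concern random right-hand sides, $H(x)=\{y\mid y\le h(x)\}$, and involve the distribution function $F$ of $\mu$. Together with conditions on the deterministic data, *strict* convexity of $F^r$ gives continuity of the solution set [7, Lemma 3.5, Th. 3.6]. Henrion and Römisch [8], [9] obtained Hölder continuity from *strong* convexity of $F^r$. How common strong convexity is was raised as a question in [7, Sect. 3]. Results for nonconvex problems assume metric regularity [8] or, more recently, replace the perturbed problem by a relaxation [15].

This paper has three aims.

First, we determine the measures for which Henrion's theorem holds for all data (1)–(3) and all $p$. They are exactly the quasi-concave ones (Theorems 3.1 and 3.2). For such measures no power of $\mu(H(\cdot))$ need be convex, so the earlier proof does not apply.

Second, we add a rate for solutions, for general $H$. Suppose that the constraint is active at all solutions and that one optimal event $H(x^*)$ is *rigid*, meaning that no infinitesimal translation or dilation preserves $\mu$ inside it. Then the optimal events are locally stable with exponent $1/2$ (Theorem 3.1). For normal and Student distributions the constant does not depend on $m$, $g$, $X$ or $H$.

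Third, we answer the question on strong convexity. Locally, and after lowering $r$, it is equivalent to strict convexity (Theorem 3.4). The condition on the measure that gave continuity in [7] therefore already gives the Hölder rates of [9] (Theorem 3.5).

Section 4 contains examples on the scope and sharpness of these results.

## 2 Preliminaries

We write $\mathbb B_R$ for the closed Euclidean ball of radius $R$ about the origin, $d_H$ for the Hausdorff distance, and $T_\#$ for the image of a measure under a map $T$. Densities are identified with the measures they define.

### 2.1 Quasi-concave probability measures

A measure $\mu\in\mathcal P(\mathbb R^s)$ is *quasi-concave* if

$$\mu((1-\tau)A+\tau B)\ge\min\{\mu(A),\mu(B)\}\tag{5}$$

for all compact convex $A,B$ and all $\tau\in(0,1)$. For $r$-concavity, the minimum is replaced by the larger weighted power mean of order $r$.

Let $E$ be the affine hull of the support of $\mu$, let $d=\dim E$, and let $D$ be the relative interior of the support. When convenient we identify $E$ with $\mathbb R^d$. The next lemma is due to Borell [1], who also showed that every probability density of the stated form defines a quasi-concave measure. We include a proof because (5) is assumed for convex sets only.

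**Lemma 2.1** *If $d\ge1$, then $\mu$ has a density $f=W^{-d}$ on $E$, where $W:E\to(0,\infty]$ is convex and lower semicontinuous, and $W(y)\ge c(1+|y|)$ for some $c>0$.*

**Proof.** Let $\varrho_\varepsilon(y)$ be the least radius of a closed ball in $E$ with centre $y$ and measure at least $\varepsilon$. By (5), $\varrho_\varepsilon$ is convex. So is
$$W_0=\limsup_{\varepsilon\downarrow0}\,(\operatorname{vol}(\mathbb B_1)/\varepsilon)^{1/d}\varrho_\varepsilon .$$
Wherever the derivative $\theta(y)\in[0,\infty]$ of $\mu$ with respect to volume exists, $W_0(y)=\theta(y)^{-1/d}$. Since $\theta>0$ holds $\mu$-a.e., the convex set $\{W_0<\infty\}$ carries $\mu$ and so has interior points. The lower semicontinuous hull $W$ of $W_0$ equals $W_0$ almost everywhere. Hence $W^{-d}$ is the density of the absolutely continuous part of $\mu$.

If $W(y_0)=0$, convexity gives $W(y)\le c|y-y_0|$ on a truncated open cone with vertex $y_0$, and $W^{-d}$ is not integrable. Thus $W_0\ge W>0$, so $\theta$ is nowhere infinite and $\mu$ has no singular part. The sublevel sets of $W$ are convex and of finite volume, and the large ones have interior points. They are therefore bounded, which gives the linear lower bound. ∎

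For $d\ge1$, consider the vector fields $V(y)=ay+v$, with $a\in\mathbb R$ and $v\in\mathbb R^s$, that are tangent to $E$. Their flows $S_t$ consist of translations or dilations. An open subset $G$ of $E$ is called *rigid* if $V=0$ is the only such field satisfying

$$\int\nabla\zeta\cdot V\,d\mu=0\qquad\forall\zeta\in C_c^\infty(G).\tag{6}$$

A closed convex set $A\subseteq\mathbb R^s$ is *rigid* if the interior of $A\cap E$ in $E$ is rigid. The measure $\mu$ is *totally rigid* if every nonempty open subset of $D$ is rigid.

We need two elementary facts. The solutions of (6) form a finite-dimensional space, which shrinks as $G$ grows. By exhaustion, every rigid open set therefore contains the compact closure of another rigid open set. Next, (6) implies for open $O\subseteq E$ that

$$\mu(S_tO)=\mu(O)\quad\text{if }S_uO\subseteq G\text{ for all }u\text{ between }0\text{ and }t.\tag{7}$$

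To see this, differentiate $\int\zeta\circ S_{-u}\,d\mu$ for $\zeta\in C_c^\infty(O)$.

A *window* is a compact set $N\subseteq E$; if $d=1$, we also require $N\subseteq D$. Events will be compared by
$$\Delta_N(A,B)=\mu((A\triangle B)\cap N).$$

### 2.2 The parametric problem and the discrepancy

For $\nu\in\mathcal P(\mathbb R^s)$ put
$$\Phi(\nu)=\{x\in X\mid\nu(H(x))\ge p\},\qquad \varphi(\nu)=\inf_{\Phi(\nu)}g,\qquad \Psi(\nu)=\operatorname*{argmin}_{\Phi(\nu)}g .$$
By (3) and Fatou's lemma, $\nu(H(\cdot))$ is upper semicontinuous, so $\Phi(\nu)$ is closed. We abbreviate $w(x)=\mu(H(x))$ and measure perturbations by
$$\alpha(\mu,\nu)=\sup_{x\in X}|\mu(H(x))-\nu(H(x))|.$$
This is at most the discrepancy $\alpha_{\mathcal B}$ used in [7], so all upper estimates below hold for $\alpha_{\mathcal B}$ as well.

### 2.3 Two refinements of quasi-concavity

We shall bound the gap in (5) from below, linearly in $|\mu(A)-\mu(B)|$ and quadratically in $\Delta_N(A,B)$. The tool is McCann's displacement interpolation [12], written in Minty's parametrization of a monotone map. The idea of combining mass transport with a trace inequality comes from Figalli, Maggi and Pratelli [4].

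For related inequalities, see Dubuc [3] on equality in the Borell–Brascamp–Lieb inequality, and Figalli, van Hintum and Tiba [5] on its sharp stability for exponents above $-1/d$. Quasi-concave measures correspond to the exponent $-1/d$, and we prove directly what is needed here.

For closed convex sets $A,B\subseteq E$ of positive measure and $\tau\in(0,1)$, put
$$q=\min\{\mu(A),\mu(B)\},\quad \kappa_A=\frac q{\mu(A)},\quad\kappa_B=\frac q{\mu(B)},\quad C=\operatorname{cl}((1-\tau)A+\tau B).$$
Taking the closure does not change the measure.

**Lemma 2.2** *Let $d\ge1$. There are monotone Lipschitz maps $P,Q:\mathbb R^d\to\mathbb R^d$ with symmetric Jacobians and $(1-\tau)P+\tau Q=\mathrm{id}$, and a density $\rho$ vanishing outside $C\cap D$, such that $P_\#\rho=\kappa_A\mu|_A$ and $Q_\#\rho=\kappa_B\mu|_B$. With $\beta_P=(\det\nabla P)^{1/d}$ and $\beta_Q=(\det\nabla Q)^{1/d}$, one has a.e. on $\{\rho>0\}$*

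$$\rho^{1/d}\,W\circ P=\kappa_A^{1/d}\beta_P,\qquad \rho^{1/d}\,W\circ Q=\kappa_B^{1/d}\beta_Q,\tag{8}$$

$$\rho/f\le(\rho/f)^{1/d}\le(1-\tau)\kappa_A^{1/d}\beta_P+\tau\kappa_B^{1/d}\beta_Q\le(1-\tau)\beta_P+\tau\beta_Q\le1.\tag{9}$$

**Proof.** By the Brenier–McCann theorem [11], an absolutely continuous finite measure can be mapped to any measure of the same mass by the gradient of a closed proper convex function. Choose such a function $\psi$ with $(\nabla\psi)_\#(\kappa_A\mu|_A)=\kappa_B\mu|_B$.

Let $P$ be the gradient of the conjugate of $(1-\tau)|\cdot|^2/2+\tau\psi$, and let $Q=(\mathrm{id}-(1-\tau)P)/\tau$. Then $P$ is everywhere defined and Lipschitz, with $0\preceq\nabla P\preceq I/(1-\tau)$. Hence $0\preceq\nabla Q\preceq I/\tau$. Also $Qy\in\partial\psi(Py)$ for every $y$.

Let $\rho$ be the image of $\kappa_A\mu|_A$ under $(1-\tau)\mathrm{id}+\tau\nabla\psi$. It is concentrated on $C\cap D$ and has the stated images under $P$ and $Q$. It is absolutely continuous because $P$ maps null sets to null sets.

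For $\rho$-a.e. $y$, the function $\psi$ is differentiable at $Py$ and its conjugate is differentiable at $Qy$. On this set both $P$ and $Q$ are injective, and the area formula gives (8).

The second inequality in (9) follows from (8) and $W\le(1-\tau)W\circ P+\tau W\circ Q$. The third holds since $\kappa_A,\kappa_B\le1$. The last follows from $\beta_P\le\operatorname{tr}\nabla P/d$ and $\beta_Q\le\operatorname{tr}\nabla Q/d$. Thus $\rho\le f$, which gives the first. ∎

**Proposition 2.3** *For every $q_0\in(0,1)$ there is $c_0=c_0(\mu,q_0)\in(0,1]$ such that*

$$\mu((1-\tau)A+\tau B)\ge(1-c_0)\min\{\mu(A),\mu(B)\}+c_0\big((1-\tau)\mu(A)+\tau\mu(B)\big)\tag{10}$$

*for all $\tau\in[0,1]$ and all closed convex $A,B\subseteq\mathbb R^s$ with $\mu(A),\mu(B)\ge q_0$.*

**Proof.** We may assume that $d\ge1$, $0<\tau<1$, $A,B\subseteq E$ and $q=\mu(A)$. Choose a convex body $K\subset D$ with $\mu(K)\ge1-q_0/4$, and put $\omega=\min_KW/\max_KW$. If $y$ and $Qy$ lie in $K$, then (8) gives $\beta_Q\ge\omega(\rho/f)^{1/d}\ge\omega\rho/f$ at $y$. At almost all such points, (9) yields
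$$f-\rho\ge\tau(1-\kappa_B^{1/d})\,\omega\rho\ge\tau(1-\kappa_B)\,\omega\rho/d .$$
These points have $\rho$-measure at least $q-2(q_0/4)\ge q_0/2$. Elsewhere $f\ge\rho$. Since $1-\kappa_B\ge\mu(B)-q$, integration over $C$ gives (10) with $c_0=q_0\omega/(2d)$. ∎

**Proposition 2.4** *Let $d\ge1$, let $G$ be a rigid open subset of $E$, let $N$ be a window, and let $q_0,\tau\in(0,1)$. There is $c>0$ such that*

$$\mu((1-\tau)A+\tau B)\ge\min\{\mu(A),\mu(B)\}+c\,\Delta_N(A,B)^2\tag{11}$$

*for all closed convex $A,B\subseteq E$ with $\mu(A),\mu(B)\ge q_0$ and $G\subseteq A\cap((1-\tau)A+\tau B)$.*

**Proof.** In Steps 1–5 we assume $d\ge2$. A rigid set has positive measure. We can therefore choose the origin and $r_0,t_0>0$ so that $\mathbb B_{r_0}\subset G\cap D$ and $f>t_0$ on $\mathbb B_{r_0}$. With the objects of Lemma 2.2, put
$$\delta=\mu(C)-q=\|f\mathbf 1_C-\rho\|_{L^1},\qquad U=Q-P.$$
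Then $P=\mathrm{id}-\tau U$ and $Q=\mathrm{id}+(1-\tau)U$. Let $a$ and $v$ be the means of $\operatorname{div}U/d$ and of $U$ over $\mathbb B_{r_0}$, and put $V(y)=ay+v$. Constants implied by $\lesssim$ do not depend on $A$ and $B$.

*Step 1. For every fixed $R\ge r_0$,*

$$\int_{C\cap\mathbb B_R}\big(|U-V|^2+|\nabla U-aI|^2\big)\,d\mu\lesssim\delta,\tag{12}$$

$$\mu\{y\in C\cap\mathbb B_R\mid\operatorname{dist}(y,\mathbb R^d\setminus C)\le|U(y)|\}\lesssim\int_{C\cap\mathbb B_R}(|U|+|\nabla U|)\,d\mu.\tag{13}$$

The arithmetic mean of $d$ nonnegative numbers $\lambda_i$ exceeds their geometric mean by at least $(\sqrt{\lambda_{\max}}-\sqrt{\lambda_{\min}})^2/d$. (Replace the two extreme numbers by their geometric mean.) Apply this to the eigenvalues of $\nabla P$, which are bounded by $1/(1-\tau)$. With $\Sigma=\nabla U-(\operatorname{div}U/d)I$, inequality (9) gives
$$f|\Sigma|^2\lesssim(1-\tau)f\,(\operatorname{tr}\nabla P/d-\beta_P)\le f-\rho .$$
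This also holds where $\rho=0$. Hence $\int_C|\Sigma|^2d\mu\lesssim\delta$.

Let $\Omega$ be any open convex set with $\operatorname{int}\mathbb B_{r_0}\subseteq\Omega\subseteq\mathbb B_R$, and let $b$ be $\operatorname{div}U$ minus its mean over $\Omega$. By Bogovskii's lemma [6, Lemma III.3.1], there is a field $Y\in W_0^{1,2}(\Omega)$ with $\operatorname{div}Y=b$ and $\|\nabla Y\|_2\le c(d,R/r_0)\|b\|_2$. Integration by parts shows that $\int\operatorname{tr}(\nabla U\nabla Y)=\int\operatorname{div}U\operatorname{div}Y$. Therefore
$$(1-1/d)\int_\Omega b^2=\int_\Omega\operatorname{tr}(\Sigma\,\nabla Y),$$
and $\|b\|_2\lesssim\|\Sigma\|_2$. The means of $\operatorname{div}U$ over $\Omega$ and over $\mathbb B_{r_0}$ differ by $O(\|b\|_2)$, and $U-V$ has mean zero on $\mathbb B_{r_0}$. Poincaré's inequality for convex domains now gives, uniformly in $\Omega$,
$$\int_\Omega\big(|U-V|^2+|\nabla U-aI|^2\big)\,dy\lesssim\int_\Omega|\Sigma|^2dy.\tag{14}$$

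Suppose that the ray in the unit direction $e$ leaves $\Omega$ at distance $\ell\in[r_0,R]$. By convexity, $\operatorname{dist}(te,\partial\Omega)\ge r_0(\ell-t)/R$ for $0\le t<\ell$. So the set of $t\in[r_0/2,\ell)$ with $\operatorname{dist}(te,\partial\Omega)\le|U(te)|$ has length at most
$$\frac R{r_0}\sup_{r_0/2\le t\le\ell}|U(te)|\lesssim\int_{r_0/2}^\ell(|U|+|\nabla U|)(te)\,dt.$$
Integrate over $e$, and use Markov's inequality on $\mathbb B_{r_0/2}$. This gives
$$\operatorname{vol}\{y\in\Omega\mid\operatorname{dist}(y,\partial\Omega)\le|U(y)|\}\lesssim\int_\Omega(|U|+|\nabla U|)\,dy.\tag{15}$$

Apply (14) and (15) to the interior of $C\cap\mathbb B_R\cap\{f>t\}$ and integrate over $t\in(0,t_0)$. The resulting weight $\min\{f,t_0\}$ is comparable to $f$, because $f$ is bounded. This proves (12) and (13).

Now suppose that the proposition is false. Then there are admissible pairs $(A_n,B_n)$ with
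$$\delta_n<\Delta_N(A_n,B_n)^2/n.\tag{16}$$
In particular $\delta_n\to0$. By (10), $1-\kappa_{A_n}$ and $1-\kappa_{B_n}$ are $O(\delta_n)$.

The maps $U_n$ are uniformly Lipschitz. By tightness of $\mu$, there are points $y_n$ for which $P_ny_n$ and $Q_ny_n$ stay bounded, and then $y_n$ and $U_n(y_n)$ stay bounded too. Passing to a subsequence, we may assume that

- $U_n\to U_\infty$ locally uniformly and $V_n\to V_\infty=a_\infty\mathrm{id}+v_\infty$;
- $C_n$ converges in the Painlevé–Kuratowski sense to a closed convex set $C_\infty\supseteq G$.

Put $\Omega_\infty=D\cap\operatorname{int}C_\infty$. Then $\rho_n\to f\mathbf 1_{\Omega_\infty}$ in $L^1$. By (12), $U_\infty=V_\infty$ on $\Omega_\infty$.

*Step 2. $V_\infty=0$.*

Let $T_t=\mathrm{id}+tV_\infty$ and $\mu_t=(T_t)_\#(\mu|_{\Omega_\infty})$ for $t\in[-\tau,1-\tau]$. Passing to the limit in $(P_n)_\#\rho_n$ and $(Q_n)_\#\rho_n$ shows that $\mu_t\le\mu$ at both endpoints of this interval, and that $\mu_{-\tau}=\mu$ on $G$. At the endpoints, the ratio $1+ta_\infty$ is nonnegative by monotonicity, and nonzero because $\mu$ has no atoms.

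Comparing densities, we get $W(T_ty)\le(1+ta_\infty)W(y)$ at both endpoints, for a.e. $y\in\Omega_\infty$. The left side is convex in $t$, the right side is affine, and they agree at the interior point $t=0$. Hence they agree on the whole interval. This means that $\mu_t=\mu|_{T_t\Omega_\infty}$.

The open convex sets $\Omega_\infty$ and $T_{-\tau}\Omega_\infty$ contain $G\cap D$ up to a null set, hence entirely. For $t\in[-\tau,0]$, the set $T_t\Omega_\infty$ is a Minkowski convex combination of these two, so it contains $G\cap D$ as well. Thus $\int\zeta\,d\mu_t$ is constant on $[-\tau,0]$ for every $\zeta\in C_c^\infty(G)$. Differentiating at $t=0$ gives (6) for $V_\infty$, and rigidity yields $V_\infty=0$.

*Step 3. For each $R$ there is $R'\ge R$ such that, for large $n$, every $y\in C_n\cap D$ with $P_ny\in\mathbb B_R$ or $Q_ny\in\mathbb B_R$ lies in $\mathbb B_{R'}$.*

Otherwise, along a subsequence, there are $y_n\in C_n\cap D$ with $|y_n|\to\infty$, $y_n/|y_n|\to e$ and, say, $P_ny_n\in\mathbb B_R$. The ray $\mathbb R_+e$ lies in $C_\infty\cap\operatorname{cl}D$. Since it starts at an interior point, it lies in $\Omega_\infty$. By Step 2, $P_n(te)\to te$ for each $t>0$. Divide the inequality
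$$(P_ny_n-P_n(te))\cdot(y_n-te)\ge0$$
by $|y_n|$ and pass to the limit. This gives $t\le R$ for all $t>0$, which is absurd. The argument for $Q_n$ is the same.

*Step 4. $\varepsilon_n:=|a_n|+|v_n|$ is $O(\sqrt{\delta_n})$.*

By Step 2, $\varepsilon_n\to0$. If the claim fails, then along a subsequence $\sqrt{\delta_n}/\varepsilon_n\to0$ and $V_n/\varepsilon_n\to\bar V\ne0$. Fix $\zeta\in C_c^\infty(G)$. Since $G\subseteq A_n\cap C_n$,
$$\int(\zeta-\zeta\circ P_n)\rho_n=\int\zeta\rho_n-\kappa_{A_n}\int\zeta\,d\mu=O(\delta_n).$$
By Step 3, the integrand on the left vanishes outside a fixed ball. By Taylor's formula and (12), the left side equals
$$\tau\int\nabla\zeta\cdot V_n\,d\mu+O(\sqrt{\delta_n}+\varepsilon_n^2).$$
Dividing by $\varepsilon_n$ and passing to the limit, we obtain (6) for $\bar V$. This contradicts rigidity.

*Step 5. Conclusion for $d\ge2$.*

By Step 4 and (12), the right side of (13) is $O(\sqrt{\delta_n})$ for each fixed radius. Choose a compactly supported Lipschitz function $\chi$ with $\mathbf 1_N\le\chi\le1$. If $y\in C_n$ and $P_ny\notin C_n$, then $\operatorname{dist}(y,\mathbb R^d\setminus C_n)\le|U_n(y)|$. Using Step 3, (13) and $\rho_n\le f$, we get
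$$\kappa_{A_n}\int_{A_n\setminus C_n}\chi\,d\mu=\int_{\{P_n\notin C_n\}}(\chi\circ P_n)\,\rho_n=O(\sqrt{\delta_n}).$$
Step 3 also gives
$$\int_{C_n}\chi\,d\mu-\int_{A_n}\chi\,d\mu\le\delta_n+\int(\chi-\chi\circ P_n)\rho_n=O(\sqrt{\delta_n}).$$
Together these imply $\Delta_N(A_n,C_n)=O(\sqrt{\delta_n})$. The same argument with $Q_n$ applies to $B_n$. Hence $\Delta_N(A_n,B_n)=O(\sqrt{\delta_n})$, contrary to (16).

*Step 6. The case $d=1$.*

The density $\frac12(W(y)+|u|)^{-2}$ defines a quasi-concave measure $\tilde\mu$ on $\mathbb R^2$ with first marginal $\mu$. Suppose that the field $(ay+v_1,au+v_2)$ satisfies (6) for $\tilde\mu$ on $G\times\mathbb R$. Test with $\zeta(y)\chi(u/k)$, where $\chi$ is a smooth cutoff equal to $1$ near $0$, and let $k\to\infty$. This gives (6) for $ay+v_1$ and $\mu$, so $a=v_1=0$. Then $v_2=0$, since the density is not constant in $u$. Thus $G\times\mathbb R$ is rigid.

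Apply (11) to $A\times\mathbb R$ and $B\times\mathbb R$ with the window $N\times[-1,1]$. The conditional probability of $|u|\le1$ given $y$ is $1/(1+W(y))$, which is bounded away from zero on $N\subset D$. The assertion follows. ∎

## 3 Qualitative and Hölder Stability

The following theorem is our main result. Its first two assertions contain [7, Th. 3.1].

**Theorem 3.1** *Assume (1)–(4), and let $\hat x\in X$ satisfy $\gamma:=w(\hat x)-p>0$ (Slater condition). Put $c_0=c_0(\mu,p/2)$ and $\alpha_0=\min\{p/2,\,c_0\gamma/4\}$.*

1. *If $\varphi(\mu)$ is finite, then all $\nu\in\mathcal P(\mathbb R^s)$ with $\alpha(\mu,\nu)\le\alpha_0$ satisfy*
$$|\varphi(\nu)-\varphi(\mu)|\le\frac{4\,(g(\hat x)-\varphi(\mu))}{c_0\gamma}\,\alpha(\mu,\nu).$$

*Suppose in addition that $\Psi(\mu)$ is nonempty and bounded.*

2. *$\Psi$ is upper semicontinuous at $\mu$, and $\Psi(\nu)\neq\emptyset$ whenever $\alpha(\mu,\nu)\le\alpha_0$.*

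3. *If $w>p$ at some point of $\Psi(\mu)$, there is $L$ such that $d_H(\Psi(\nu),\Psi(\mu))\le L\,\alpha(\mu,\nu)$ whenever $\alpha(\mu,\nu)$ is small enough.*

4. *If $w=p$ on $\Psi(\mu)$ and $H(x^*)$ is rigid for some $x^*\in\Psi(\mu)$, then for each window $N$ there is $L$ such that*
$$\Delta_N(H(x),H(x^*))\le L\sqrt{\alpha(\mu,\nu)}\qquad\forall\nu\in\mathcal P(\mathbb R^s)\ \ \forall x\in\Psi(\nu).$$
*If $\mu$ is totally rigid, then $H(x^*)$ is automatically rigid, and $L$ depends only on $\mu$, $p$ and $N$.*

**Proof.** Write $\alpha=\alpha(\mu,\nu)$. By (3), $H((1-t)x+tx')\supseteq(1-t)H(x)+tH(x')$ for $t\in[0,1]$.

*ad 1.* We use the classical device of contracting towards the Slater point. Let $t=2\alpha/(c_0\gamma)\le1/2$ and $\Theta(x)=(1-t)x+t\hat x$. If $x\in\Phi(\mu)\cup\Phi(\nu)$, then $w(x)\ge p-\alpha\ge p/2$. Hence (10) gives
$$w(\Theta(x))\ge p-\alpha+c_0t\gamma=p+\alpha .$$
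Therefore
$$\Theta\big(\Phi(\mu)\cup\Phi(\nu)\big)\subseteq\Phi(\mu)\cap\Phi(\nu).\tag{17}$$
By convexity of $g$, we obtain $\varphi(\nu)\le(1-t)\varphi(\mu)+tg(\hat x)$, and the same inequality with $\mu$ and $\nu$ exchanged. Thus $|\varphi(\nu)-\varphi(\mu)|\le\frac t{1-t}(g(\hat x)-\varphi(\mu))$, as required.

*ad 2.* The set $\Phi(\mu)$ is closed and convex, and $\Psi(\mu)$ is nonempty and bounded. So $M=\{x\in\Phi(\mu)\mid g(x)\le g(\hat x)\}$ is compact [13, Cor. 8.7.1]. The closed set $\{x\in\Phi(\nu)\mid g(x)\le g(\hat x)\}$ contains $\hat x$, and $\Theta$ maps it into $M$. Since $t\le1/2$, it lies in a ball independent of $\nu$. Hence the sets $\Psi(\nu)$ are nonempty and uniformly bounded.

Let $\alpha(\mu,\nu_n)\to0$, $x_n\in\Psi(\nu_n)$ and $x_n\to\bar x$. The corresponding points $\Theta_n(x_n)\in\Phi(\mu)$ also tend to $\bar x$, and $g(\bar x)=\varphi(\mu)$ by assertion 1. So $\bar x\in\Psi(\mu)$, which proves upper semicontinuity.

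*ad 3.* Choose the Slater point $\hat x$ in $\Psi(\mu)$. For small $\alpha$, assertion 1 gives $\varphi(\nu)=\varphi(\mu)=g(\hat x)$. By (17), $\Theta$ maps $\Psi(\mu)\cup\Psi(\nu)$ into $\Psi(\mu)\cap\Psi(\nu)$. These sets are uniformly bounded, so $\Theta$ moves their points by $O(\alpha)$.

*ad 4.* Here $d\ge1$, because $0<w(x^*)<1$. Since $\Delta_N\le1$, we may assume $\alpha\le p/2$. Choose a convex body $K\subset D$ with $\mu(K)>1-p/2$. Let $A=H(x^*)\cap E$, and take a rigid open set $G$ with compact closure in the interior of $A$. Fix $\tau\in(0,1)$ so small that
$$G\subseteq(1-\tau)A+\tau b\qquad\forall b\in K.\tag{18}$$

Let $x\in\Psi(\nu)$, $B=H(x)\cap E$ and $x'=(1-\tau)x^*+\tau x$. Since $\mu(B)\ge p-\alpha\ge p/2$, the set $B$ meets $K$. By (18), Proposition 2.4 applies with $q_0=p/2$ and gives
$$w(x')\ge p-\alpha+c\,\Delta_N(A,B)^2 .$$
Suppose that $c\,\Delta_N(A,B)^2>2\alpha$. Then $w(x')>p+\alpha$, so $x'$ is feasible for both measures. Consequently
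$$\max\{g(x^*),g(x)\}\le g(x')\le(1-\tau)g(x^*)+\tau g(x).$$
This forces $g(x')=g(x^*)$. Hence $x'\in\Psi(\mu)$ and $w(x')>p$, contrary to the hypothesis. The estimate therefore holds with $L=\max\{\sqrt{2/c},\sqrt{2/p}\}$.

Finally, let $\mu$ be totally rigid. The convex set $A\cap K$ has volume at least $p/(2\sup f)$ and diameter at most $\operatorname{diam}K$. It therefore contains a ball of radius $3r_1$, where $r_1>0$ depends only on $\mu$ and $p$. Fix a finite $r_1$-net of $K$. Then $A$ contains the ball of radius $2r_1$ about one of the net points. Take for $G$ the concentric open ball of radius $r_1$. Condition (18) holds as soon as $\tau\operatorname{diam}K\le(1-\tau)r_1$. Thus a single $\tau$ and finitely many sets $G$ serve for all problems. ∎

Assumption (4) cannot be weakened at all.

**Theorem 3.2** *Let $\mu\in\mathcal P(\mathbb R^s)$ fail to be quasi-concave. Then there is a problem $(P)$ with $m=1$ and $g(x)=x$ that satisfies (1)–(3), has a Slater point and has a unique solution, but for which $\varphi$ is not continuous and $\Psi$ is not upper semicontinuous at $\mu$. This holds even for the total variation distance.*

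**Proof.** It suffices to find $X=[0,T]$, a multifunction $H$ with compact convex graph, and $\lambda\in(0,T)$ such that
$$p:=\max_{[0,\lambda]}w\ \text{ is attained in }[0,\lambda),\qquad 0<p<\max_Xw.\tag{19}$$
Indeed, the Slater condition then holds, and the unique solution is smaller than $\lambda$. Let $\nu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_y$, where $\delta_y$ is the Dirac measure at a point outside the range of $H$. For small $\varepsilon>0$, the set $\Phi(\nu_\varepsilon)$ is nonempty, compact and contained in $(\lambda,T]$. Both stability properties thus fail.

*Case 1: $0<\mu(K)=\mu(K+\mathbb B_\lambda)<1$ for some compact convex $K$ and some $\lambda>0$.* Then $H(x)=K+\mathbb B_x$ satisfies (19) for large $T$.

*Case 2: adding a ball strictly increases the measure of every compact convex set whose measure lies in $(0,1)$.* By hypothesis, there are compact convex sets $A,B$ and $\lambda\in(0,1)$ such that $C_t=(1-t)A+tB$ satisfies $\mu(C_\lambda)<q:=\min\{\mu(A),\mu(B)\}$. Choose $\eta>0$ with $\mu(C_\lambda+\mathbb B_\eta)<q$.

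Let $p_-$ and $p_+$ be the maxima of $\mu(C_t+\mathbb B_\eta)$ over $[0,\lambda]$ and $[\lambda,1]$. Both are at least $q$, so they are attained at points $t_-<\lambda<t_+$. By symmetry we may assume $p_-\le p_+$. Moreover $p_-<1$, since $C_\lambda+\mathbb B_\eta$ contains the intersection of the two sets $C_{t_\pm}+\mathbb B_\eta$.

Take $T=1$ and
$$H(x)=C_x+\mathbb B_{\eta(1+x-\lambda)}\qquad(x\in[0,1]).$$
Then $w(\lambda)<q\le w(0)$, and $w\le p_-$ on $[0,\lambda]$. At $t_+$ the ball has been enlarged, so either $w(t_+)>p_+$ or $w(t_+)=1$. In both cases $w(t_+)>p_-$, and (19) holds. ∎

We now pass from events to decisions in the case of a random right-hand side. Let $h:\mathbb R^m\to\mathbb R^s$ have concave components. Write $Z(z)=z+\mathbb R^s_-$ for the cell with vertex $z$, and $F(z)=\mu(Z(z))$. With $H(x)=Z(h(x))$, the problem becomes

$$(P')\qquad\min\{g(x)\mid x\in X,\ F(h(x))\ge p\}.$$

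Here $\alpha(\mu,\nu)$ is at most the Kolmogorov distance $d_K(\mu,\nu)=\sup_z|\mu(Z(z))-\nu(Z(z))|$.

Call a point $z$ with $F(z)>0$ *regular* if $Z(z)$ is rigid and
$$F(z+e_i)>F(z)\qquad(i=1,\dots,s),\tag{20}$$
where the $e_i$ are the unit vectors. Condition (20) says that none of the inequalities $\xi_i\le z_i$ is redundant.

**Lemma 3.3** *Let $F(z)>0$ and assume (20). Then no coordinate is constant on $E$, and $D$ meets the relative interior of every facet of $Z(z)$. Moreover, there are a window $N$ and $c,\eta>0$ such that*
$$\Delta_N(Z(z'),Z(z''))\ge c\,|z'-z''|_\infty\quad\text{if }|z'-z|_\infty,\ |z''-z|_\infty\le\eta,$$
$$\Delta_N(Z(z'),Z(z))\ge c\,\eta\quad\text{if }|z'-z|_\infty>\eta .$$

**Proof.** If the $i$-th coordinate were constant on $E$, its value would be at most $z_i$, and (20) would fail. So hyperplanes $\{y_i=\text{const}\}$ are $\mu$-null. Consequently $D$ contains a point $y<z$. For each $i$, it also contains a point with $y_i>z_i$ and $y_j<z_j$ for $j\ne i$. By convexity, $D$ contains a point in the relative interior of the $i$-th facet.

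Let $N_i\subset D$ be a small closed ball of $E$ about this point, and let $N=\bigcup_iN_i$. For suitable $c,\eta>0$, we have $y_j\le z_j-\eta$ on $N_i$ for all $j\neq i$, and
$$\mu\{y\in N_i\mid u<y_i\le u'\}\ge c\,(u'-u)\qquad(z_i-\eta\le u\le u'\le z_i+\eta).$$
This gives the first estimate.

For the second, suppose that $z_i'<z_i-\eta$ for some $i$. Then the slab $\{y\in N_i\mid z_i-\eta<y_i\le z_i\}$ lies in $Z(z)\setminus Z(z')$. If there is no such $i$, then $z'_i>z_i+\eta$ for some $i$, and $\{y\in N_i\mid z_i<y_i\le z_i+\eta\}$ lies in $Z(z')\setminus Z(z)$. ∎

**Theorem 3.4** *Let $\mu$ be quasi-concave and $F(z)>0$. The following are equivalent.*

1. *$z$ is regular.*
2. *There is a convex neighbourhood of $z$ on which $F^r$ is strongly convex for all sufficiently negative $r$.*
3. *There is a neighbourhood of $z$ containing no nontrivial segment on which $F$ is constant.*

**Proof.** The implication 2 ⇒ 3 is clear.

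*3 ⇒ 1.* Monotonicity of $F$ gives (20). By Lemma 3.3, the interior of $Z(z)\cap E$ in $E$ is $G=\{y\in E\mid y<z\}$, and boundaries of cells are $\mu$-null. Suppose that $V\ne0$ satisfies (6) on $G$. Its flow $S_t$ acts on $\mathbb R^s$, preserves $E$, and maps $Z(z')$ onto $Z(S_tz')$.

Choose $z'<z$ arbitrarily close to $z$ with $V(z')\ne0$. For small $|t|$ we have $S_tz'<z$, and (7) gives $F(S_tz')=F(z')$. These points $S_tz'$ form a nontrivial segment, contrary to 3.

*1 ⇒ 2.* We first show that $F$ has a Lipschitz gradient near $z$. Let $F_i(z')$ be the $(d-1)$-dimensional integral of $f$ over $\{y\in E\cap Z(z')\mid y_i=z_i'\}$, divided by the length of the projection of $e_i$ onto $E-E$. By Fubini's theorem,
$$F(z'+te_i)-F(z')=\int_0^tF_i(z'+ue_i)\,du.\tag{21}$$
The function $F_i$ is finite by the growth bound in Lemma 2.1. It is positive near $z$ by Lemma 3.3.

We use the Borell–Brascamp–Lieb inequality [1], [2] in the following form: integrating a $\kappa$-concave function over $n$ of its variables gives a $\kappa/(1+n\kappa)$-concave function, provided $1+n\kappa>0$. The integrand defining $F_i$ is $(-1/d)$-concave jointly in $z'$ and the $d-1$ integration variables. Hence $F_i$ is $(-1)$-concave, that is, $1/F_i$ is convex. So $F_i$ is Lipschitz near $z$. By (21), $\nabla F=(F_1,\dots,F_s)$ is Lipschitz and bounded away from zero near $z$.

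Choose a rigid open set $G$ with compact closure in $\{y\in E\mid y<z\}$. It lies in every cell whose vertex is close to $z$. Proposition 2.4 with $\tau=1/2$ and Lemma 3.3 give $c>0$ such that
$$F\Big(\frac{z'+z''}2\Big)\ge\min\{F(z'),F(z'')\}+c\,|z'-z''|^2$$
for $z',z''$ near $z$. At almost every point near $z$, the gradient $\nabla F$ is differentiable. At such a point, Taylor expansion of the last inequality gives $u\cdot\nabla^2F\,u\le-8c|u|^2$ for all $u\perp\nabla F$.

The rest is a standard convexification argument. Let $M$ bound $\|\nabla^2F\|$. Split an arbitrary vector as $u=u'+u''$, with $u'$ orthogonal and $u''$ parallel to $\nabla F$. Then
$$-u\cdot\nabla^2F\,u\ge4c|u'|^2-\big(M+M^2/(4c)\big)|u''|^2 .$$
Since $|\nabla F|$ is bounded below, there is $k$ such that $-\nabla^2F+k\nabla F\nabla F^\top\succeq4cI$ a.e. on a ball about $z$. As $F\le1$, for $r<0$ with $1-r\ge k$ we obtain
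$$\nabla^2(F^r)=|r|F^{r-1}\Big(-\nabla^2F+\frac{1-r}F\,\nabla F\nabla F^\top\Big)\succeq4c|r|\,I$$
a.e. on this ball. The gradient of $F^r$ is Lipschitz there, so $F^r$ is strongly convex. ∎

In particular, local strict convexity of one negative power of $F$ implies local strong convexity of all sufficiently negative powers. Lowering $r$ costs nothing in applications, since an $r$-concave measure is $r'$-concave for every $r'<r$.

The last result uses the decomposition of $(P')$ from [7], [8], [9]. For an open set $O\supseteq\Psi(\mu)$, possibly $O=\mathbb R^m$, put
$$\sigma(z)=\operatorname{argmin}\{g(x)\mid x\in X\cap\operatorname{cl}O,\ h(x)\ge z\}.$$

**Theorem 3.5** *Consider $(P')$ under (1)–(4). Assume that a Slater point exists, that $\Psi(\mu)$ is nonempty and bounded, and that $z^*=h(x^*)$ is regular for some $x^*\in\Psi(\mu)$. Assume also one of the following.*

1. *$h$ is affine and injective, and $\theta=1$.*
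2. *$g$ is linear or convex quadratic, $h$ is affine, $X$ is a polyhedron, and $\theta=1$.*
3. *For some $\theta\in(0,1]$ and $c>0$, one has $d_H(\sigma(z),\sigma(z^*))\le c|z-z^*|^\theta$ for all $z$ near $z^*$ with $\sigma(z)\ne\emptyset$.*

*Then there are $L,\delta>0$ such that*
$$d_H(\Psi(\nu),\Psi(\mu))\le L\,d_K(\mu,\nu)^{\theta/2}\qquad\text{for all }\nu\in\mathcal P(\mathbb R^s)\text{ with }d_K(\mu,\nu)<\delta .$$

**Proof.** If $w>p$ somewhere on $\Psi(\mu)$, assertion 3 of Theorem 3.1 applies. Otherwise, assertions 2 and 4 together with Lemma 3.3 show that, for small $d_K(\mu,\nu)$,
$$\emptyset\ne\Psi(\nu)\subseteq O,\qquad |h(x)-z^*|\le L'\sqrt{d_K(\mu,\nu)}\quad\forall x\in\Psi(\nu).\tag{22}$$
Taking $\nu=\mu$ shows that $h=z^*$ on $\Psi(\mu)$. This settles case 1.

If $x\in\Psi(\nu)$, then every $x'\in X$ with $h(x')\ge h(x)$ belongs to $\Phi(\nu)$. Hence $x\in\sigma(h(x))\subseteq\Psi(\nu)$. It follows that
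$$\Psi(\nu)=\bigcup_{x\in\Psi(\nu)}\sigma(h(x)),\qquad\Psi(\mu)=\sigma(z^*).$$
With (22), this settles case 3.

The solution set of a convex quadratic program is Hausdorff Lipschitz in the right-hand side of its linear constraints, on the set where it is nonempty [10]. As in [9], this reduces case 2 to case 3, here with $O=\mathbb R^m$. ∎

The strict convexity assumed in [7, Lemma 3.5] holds on a neighbourhood of a set containing $h(\Psi(\mu))$. By Theorem 3.4, it implies the regularity required in Theorem 3.5.

## 4 Examples

**Example 4.1** *Quasi-concave measures that are not $r$-concave for any finite $r<0$.*

The log-uniform distribution on $[1,3]$ has density proportional to $1/y$, so it is quasi-concave. Test $r$-concavity with $\tau=1/2$ on the intervals $[1,1+\varepsilon a]$ and $[2,2+2\varepsilon b]$. As $\varepsilon\downarrow0$, it would give
$$(a+2b)/3\ge\big((a^r+b^r)/2\big)^{1/r}.$$
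This is false for $a=1+\eta$ and $b=1-\eta$ with small $\eta>0$.

For $s\ge2$, put $u=(1+|y|^2)^{1/2}$ and let $f$ be proportional to $(u(1+\log u))^{-s}$. This function is integrable, and $f^{-1/s}$ is convex. The tail $\mu\{y_1\ge t\}$ is at least a constant times $(\log t)^{1-s}$ for large $t$. Under $r$-concavity, its $r$-th power would be convex and increasing, and so would grow at least linearly. This is impossible.

Theorem 3.1 covers both measures, while [7, Th. 3.1] covers neither.

**Example 4.2** *Verifying rigidity.*

Let $d\ge1$ and let $f$ be real analytic on all of $E$. If (6) holds on a nonempty open set, then $\operatorname{div}(fV)=0$ on all of $E$. The flow of $V$ then preserves $\mu$. No nontrivial translation or dilation preserves a probability density, so $V=0$. Hence $\mu$ is totally rigid.

This covers all normal distributions of positive rank, with arbitrary correlations, as well as Student and Cauchy distributions and the second measure of Example 4.1. If in addition $E=\mathbb R^s$, every point is regular.

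Now let $\mu$ be uniform on a strictly convex body in $\mathbb R^s$, with $s\ge2$. An open cell of positive measure contains a piece of the boundary of the body. By (7), the flow of a field satisfying (6) keeps this piece in the boundary for small times. A nonzero field would thus produce a segment in the boundary. So every $z$ satisfying $F(z)>0$ and (20) is regular, although the density is constant on its support.

**Example 4.3** *The exponent $1/2$ is sharp.*

Let $\mu$ be standard normal on $\mathbb R^2$, and take $X=\mathbb R^2$, $h=\mathrm{id}$ and $g(x)=x_1+x_2$. The solution is the point $(u,u)$ with $F(u,u)=p$. Put $y=(u+t,u-t)$ for small $t>0$. By symmetry and smoothness, $F(y)\ge p-Mt^2$ for some $M>0$.

Let $\varepsilon=Mt^2/(1-p)$ and $\nu=(1-\varepsilon)\mu+\varepsilon\delta_y$. Then $y\in\Phi(\nu)$. Every other point $x$ with $g(x)\le2u$ satisfies $x\not\ge y$ and $F(x)\le p$, so it is infeasible for $\nu$. Thus $\Psi(\nu)=\{y\}$.

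We have $d_K(\mu,\nu)\le\varepsilon=O(t^2)$, while $d_H(\Psi(\nu),\Psi(\mu))=\sqrt2\,t$. By Lemma 3.3, the exponent in assertion 4 of Theorem 3.1 is sharp as well.

**Example 4.4** *Near an irregular point even lower semicontinuity can fail.*

Let $\mu$ be any quasi-concave measure with a density on $\mathbb R^s$, and let $z$ be an irregular point with $0<F(z)<1$. By Theorem 3.4, there are nontrivial segments $J$ arbitrarily close to $z$ on which $F$ has a constant value $p\in(0,1)$. By (10), $F$ increases strictly from each point of $J$ in the direction $\mathbf e=(1,\dots,1)$. In particular, $J$ is not parallel to $\mathbf e$.

Take $h=\mathrm{id}$, $X=J+[0,1]\mathbf e$, and an affine function $g$ with $g(y+t\mathbf e)=t$ for $y\in J$. The Slater condition holds, and $\Psi(\mu)=J$.

Choose an endpoint $y$ of $J$ at which some coordinate is strictly larger than on the rest of $J$. For $\nu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_y$, the only feasible point of $J$ is $y$. Hence $\Psi(\nu_\varepsilon)=\{y\}$ for all $\varepsilon\in(0,1)$, and $\Psi$ is not lower semicontinuous at $\mu$. The collapse observed for one particular measure in [7, Ex. 4.5] thus occurs near every such irregular point.
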